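# Globally optimal adaptive Monte Carlo variance reduction with control variates and importance sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear control variates are combined with a mean shift of a $d$-dimensional Gaussian vector. The variance is not jointly convex, and the two-time-scale algorithm of Kawai (2007) can be trapped at a non-global minimum. For integrands that are not affine in the Gaussian vector and have a moment of order $p>2$, an adaptive scheme with vanishing relative overhead is proved to satisfy the law of large numbers and the central limit theorem with the *globally* minimal variance. Under fixed bounds on the moment and on the distance from affine functions, this variance is approached uniformly as $n/d\to\infty$, where $n$ is the sample size. If the bounds are known and $p>4$, a second scheme, running in polynomial time for fixed bounds, has excess variance $O(d\log^2 n/n+\sqrt{\log n/n})$. On all sufficiently large such classes, every parameter search with $n$ evaluations has worst-case excess variance of order at least $\min\{1,d/n+n^{-1/2}\}$.

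*Keywords:* Control variates, importance sampling, global optimization, stochastic approximation, minimax rates.

*Mathematics Subject Classification:* 65C05, 62L20, 90C26, 60F05.

## 1 Introduction

This paper concerns the combination of control variates (CV) and importance sampling (IS) introduced by Kawai [11], and has three parts. (i) We show that the joint variance has a global minimizer, and that it is strongly convex across a subspace whose dimension does not depend on the dimension $d$ of the problem. (ii) We use this structure to reach the global minimum in polynomial time. (iii) We build the search into adaptive Monte Carlo simulation and determine the cost of adaptation up to logarithmic factors.

The main results of [11] (Theorems 4.2, 4.3 and 5.1) assume a moment of order greater than four. They state that a two-time-scale stochastic approximation converges to a unique optimum, and that the adaptive average is asymptotically normal with the corresponding variance. The existence of a joint global optimum is left open there. Uniqueness is derived from convexity of the partially minimized variance, but the Hessian computation omits a Schur complement. Proposition 6.1 below shows that both convexity and the convergence statement fail for a lognormal payoff. We therefore use none of these results.

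Our Theorem 5.1 gives the law of large numbers and the central limit theorem with the global minimum as the variance. It needs only a moment of order $p>2$, and excludes affine integrands, for which CV alone gives zero variance. It also allows $d$ to grow at any rate $o(n)$, under fixed bounds on the moment and on the distance from affine functions. When these bounds are known and $p>4$, Theorems 4.2 and 5.2 give finite-sample rates. Theorem 6.2 shows that the rates are optimal up to logarithms on all sufficiently large classes of this kind.

Most earlier guarantees rest on convexity. It holds for IS alone, as used by Arouna [2], Jourdain and Lelong [10], Lemaire and Pagès [15], Lapeyre and Lelong [14] and Ryu and Boyd [17]. It holds jointly in the CV coefficients and the weights of a fixed mixture (He and Owen [8]). It also holds for the regularized nonparametric problem of Henderson and Pasupathy [9], who treat their parametric example by comparing a finite list of parameters. Kawai [12] gives sufficient conditions for a related combined scheme to reach its minimal variance. For nonconvex IS problems, Akyildiz [1] obtains global bounds by Langevin dynamics under dissipativity assumptions, with constants exponential in the dimension. We know of no earlier guarantee for the global minimum of the present problem at a cost polynomial in $d$.

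Several of our tools are borrowed. Finding relevant directions from gradients of a Gaussian smoothing is an idea of De, Mossel and Neeman [5] and Diakonikolas *et al.* [6]. Searching a net in a small subspace, with convex optimization in the other directions, appears in Vavasis [19] and Arulandu *et al.* [3]. We also use the averaged stochastic gradient method of [13], the median of means [16], and the martingale approach of [2]. The new point is that the joint variance admits such a splitting for an unstructured integrand, with a subspace whose dimension depends neither on $d$ nor on the target accuracy.

Section 2 fixes notation, and Section 3 studies the joint variance. Section 4 presents the search, which Section 5 applies to adaptive simulation. Section 6 contains the counterexample and the lower bound, and Section 7 concludes.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p(\mathbb P)$ norm, and $\Pi_D$ for the projection onto $D$. Let $X\sim\mathscr N(0,I_d)$, let $\xi$ be an independent random element, and let $F=f(X,\xi)$ with $f$ measurable. The quantity to be estimated is $C:=\mathbb E[F]$.

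This covers the Brownian functionals of [11]: take $X=W_T/\sqrt T$, let $\xi$ be the bridge $(W_t-tW_T/T)_{t\le T}$, and multiply both parameters by $\sqrt T$.

Put $L_\lambda(x):=e^{-\langle\lambda,x\rangle+|\lambda|^2/2}$. For $z=(\theta,\lambda)\in\mathbb R^{2d}$, the combined estimator is

$$Y(z):=L_\lambda(x)\big(f(x,\xi)-\langle\theta,x\rangle\big),\qquad x=X+\lambda .$$

It has mean $C$, and its second moment and variance are

$$M(z):=\mathbb E\big[L_\lambda(X)(F-\langle\theta,X\rangle)^2\big],\qquad V(z):=M(z)-C^2 .$$

Set $V^*:=\inf_zV(z)$. The least variance under CV alone is $V_{\rm cv}:=\min_\theta V(\theta,0)$, the squared $L^2$ distance from $F$ to the affine functions of $X$. For $p>2$ and $\kappa\ge1$, define

$$\mathscr C_d(p,\kappa):=\{f:\ \|F\|_p\le\kappa,\ V_{\rm cv}\ge1/\kappa\}.$$

Every non-affine $F\in L^p$ belongs to one of these classes.

*Throughout, $K$ and the constants in $O(\cdot)$ depend only on $(p,\kappa)$, and never on $d$.* The value of $K$ may change from line to line. We count evaluations of $f$, including the simulation of $\xi$, separately from other operations. An arithmetic operation, a comparison, an elementary function and a scalar normal draw each count as one operation.

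For $t\ge1$ and a constant $c_t$ depending only on $t$,

$$\|\langle v,X\rangle\|_t\le c_t|v|,\qquad \big\||X|\big\|_t\le c_t\sqrt d,\qquad \|e^{\langle v,X\rangle}\|_t=e^{t|v|^2/2}. \tag{2.1}$$

Suppose $\|F\|_p\le\kappa$, and let $q=\min\{1+p/2,4\}\in(2,p)$. Hölder's inequality gives

$$\mathbb E|Y(z)|^q=\mathbb E\big[L_\lambda(X)^{q-1}|F-\langle\theta,X\rangle|^q\big]\le Ke^{K|z|^2}. \tag{2.2}$$

The same bounds justify differentiation under the expectations below. They also show that $M$, $|\nabla M|$ and the operator norm of the Hessian of $M$ are at most $K$ on any ball centered at the origin whose radius depends only on $(p,\kappa)$.

## 3 Combination of control variates and importance sampling

### 3.1 Existence of a global optimum

**Lemma 3.1.** *Let $p>2$. There is $r=r(p,\kappa)\ge1$ such that, for every $f\in\mathscr C_d(p,\kappa)$, the infimum $V^*$ is attained, and $V(z)\le V^*+1$ implies $|z|\le r$.*

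*Proof.* Let $R=F-\langle\theta,X\rangle$ and $\theta_0=\mathbb E[FX]$, so that $|\theta_0|\le\kappa$. Then

$$\|R\|_2^2\ge V_{\rm cv}+|\theta-\theta_0|^2\ge(1+|\theta|^2)/K,\qquad \|R\|_p^2\le K(1+|\theta|^2).$$

Hölder's inequality therefore gives $\mathbb E[|\langle\lambda,X\rangle|R^2]\le K|\lambda|\,\|R\|_2^2$. By Jensen's inequality under the probability measure $R^2d\mathbb P/\|R\|_2^2$,

$$M(z)\ge\|R\|_2^2\,e^{|\lambda|^2/2-K|\lambda|}\ge K^{-1}(1+|\theta|^2)e^{|\lambda|^2/4}.$$

Since $M$ is continuous and $\inf M\le M(0)\le\kappa^2$, both claims follow. □

Define

$$a(\lambda):=\mathbb E[f(X-\lambda,\xi)^2],\qquad b(\lambda):=\mathbb E[f(X-\lambda,\xi)].$$

These functions are smooth, and $\nabla b(\lambda)=-\mathbb E[f(X-\lambda,\xi)X]$. Let $\nu$, $s$ and $m$ be the mean, variance and second moment of $f(X-\lambda,\xi)-\langle\theta,X-\lambda\rangle$. Completing the square in the Gaussian density gives

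$$M=e^{|\lambda|^2}m,\qquad m=s+\nu^2,\qquad \nu=b+\langle\theta,\lambda\rangle,\qquad s=a-b^2+2\langle\theta,\nabla b\rangle+|\theta|^2. \tag{3.1}$$

**Lemma 3.2.** *Let $p>4$ and $f\in\mathscr C_d(p,\kappa)$. For $|z|\le3r$, we have $m\le K$ and $s\ge1/K$.*

*Proof.* The first bound follows from $m\le M$. Put $S=F-\langle\theta,X\rangle-\nu$ and $w=e^{-\langle\lambda,X\rangle-|\lambda|^2/2}$. Then $s=\mathbb E[S^2w]$, and

$$\kappa^{-2}\le(\mathbb E S^2)^2\le s\,\mathbb E[S^2/w]\le s\,\|S\|_4^2\,\|1/w\|_2\le Ks.\qquad\square$$

### 3.2 Convexity across a flat subspace

Call a subspace $U\subset\mathbb R^d$ *$\eta$-flat* if

$$|D^jg(\lambda)[v,h_2,\dots,h_j]|\le\eta$$

for $g\in\{a,b\}$, $j\in\{1,2,3\}$ and $|\lambda|\le3r$, and for all unit vectors $v\in U^\perp$ and $h_2,\dots,h_j\in\mathbb R^d$. Let $Q$ be the orthogonal projection onto $U^\perp$, and write $Qz=(Q\theta,Q\lambda)$.

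**Proposition 3.3.** *Let $p>4$. There are $\eta,\rho,\mu\in(0,1]$, depending only on $(p,\kappa)$, with the following property. Let $f\in\mathscr C_d(p,\kappa)$, let $U$ be $\eta$-flat, and put*

$$D:=\{y\in U^\perp\times U^\perp:|y|\le\rho\}.$$

*(i) For each $u\in U\times U$ with $|u|\le2r$, the function $y\mapsto M(u+y)$ is $\mu$-strongly convex on $D$.*

*(ii) Every global minimizer $z^*$ of $M$ satisfies $Qz^*\in D$.*

*Proof.* Take $\eta\le\rho\le1$.

(i) Let $z=u+y$, so that $|z|\le3r$ and $|Qz|\le\rho$. Let primes denote derivatives at $z$ along a unit vector $(\alpha,\beta)\in U^\perp\times U^\perp$. By (3.1) and flatness,

$$\begin{aligned}
\nu'&=Db[\beta]+\langle\alpha,\lambda\rangle+\langle\theta,\beta\rangle=O(\rho),\\
\nu''&=D^2b[\beta,\beta]+2\langle\alpha,\beta\rangle=2\langle\alpha,\beta\rangle+O(\rho),\\
s''&=D^2a[\beta,\beta]-2(Db[\beta])^2-2b\,D^2b[\beta,\beta]+4D^2b[\alpha,\beta]+2D^3b[\theta,\beta,\beta]+2|\alpha|^2\\
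&=2|\alpha|^2+O(\rho).
\end{aligned}$$

Hence $m''=2|\alpha|^2+4\nu\langle\alpha,\beta\rangle+O(\rho)$. Also $m'=O(1)$ and $|\langle\lambda,\beta\rangle|\le\rho$. Therefore

$$\begin{aligned}
e^{-|\lambda|^2}M''&=\big(2|\beta|^2+4\langle\lambda,\beta\rangle^2\big)m+4\langle\lambda,\beta\rangle m'+m''\\
&=2|\alpha+\nu\beta|^2+2s|\beta|^2+O(\rho).
\end{aligned}$$

Now $|\alpha|^2\le2|\alpha+\nu\beta|^2+2\nu^2|\beta|^2$. By Lemma 3.2, it follows that $|\alpha+\nu\beta|^2+s|\beta|^2\ge1/K$. A sufficiently small $\rho$ gives (i), with a constant $\mu$ that is valid for all $\eta\le\rho$.

(ii) At $z^*$, which lies in the ball of radius $r$, the equation $\nabla M=0$ reads

$$\nabla b+\theta+\nu\lambda=0,\qquad 2m\lambda+\nabla a-2b\nabla b+2(\nabla^2b)\theta+2\nu(\nabla b+\theta)=0.$$

Applying $Q$ gives

$$|Q\theta+\nu Q\lambda|\le K\eta,\qquad |mQ\lambda+\nu Q\theta|\le K\eta .$$

The determinant of this system is $m-\nu^2=s\ge1/K$. Thus $|Qz^*|\le K\eta$, and it suffices to take $\eta\le\rho/K$. □

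The flatness $\eta$ is fixed once and for all. It does not have to decrease as the target accuracy increases.

## 4 Parameter search with stochastic approximation

In this section $p>4$, and $r,\eta,\rho,\mu$ are the constants of Section 3.

### 4.1 Finding a flat subspace

Draw independent vectors $Z,Z_1,\dots,Z_d\sim\mathscr N(0,I_d)$ and independent copies $\xi_1,\dots,\xi_d$ of $\xi$. A *probe* is the pair of vectors

$$G^\phi:=\frac1d\sum_{i=1}^d\phi\Big(\frac{Z+Z_i}{\sqrt2},\xi_i\Big)Z_i,\qquad\phi\in\{f,f^2\}.$$

It costs $d$ evaluations of $f$.

**Proposition 4.1.** *There is an integer $k=k(p,\kappa)$ such that, for every $f\in\mathscr C_d(p,\kappa)$, the span $U$ of $k$ independent probes is $\eta$-flat with probability at least $3/4$. Its dimension is at most $2k$.*

*Proof.* Fix $\phi$. Write $G=G^\phi$, $\Phi=\phi((Z+Z_1)/\sqrt2,\xi_1)$ and $g(\lambda)=\mathbb E\phi(X-\lambda,\xi)$. Given $Z$, the summands of $G$ are iid and the coordinates of $Z_1$ are orthonormal. Bessel's inequality, Hölder's inequality and (2.1) give

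$$\mathbb E|G|^2\le\mathbb E\big|\mathbb E[\Phi Z_1\mid Z]\big|^2+\frac1d\mathbb E[\Phi^2|Z_1|^2]\le\mathbb E\Phi^2+K\|\Phi\|_{p/2}^2\le K .$$

Shifting $Z$ by $-\sqrt2\lambda$ and $Z_1$ by $-\sqrt2h$ shows that

$$g(\lambda+h)=\mathbb E\big[\Phi\,e^{-\sqrt2\langle\lambda,Z\rangle-|\lambda|^2}e^{-\sqrt2\langle h,Z_1\rangle-|h|^2}\big].$$

Differentiating at $h=0$, we obtain

$$\nabla g(\lambda)=\mathbb E[w_\lambda G],\qquad w_\lambda:=-\sqrt2\,e^{-\sqrt2\langle\lambda,Z\rangle-|\lambda|^2}.$$

Each derivative in the definition of flatness therefore equals $\mathbb E[w\langle v,G\rangle]$, where $w=D^{j-1}w_\lambda[h_2,\dots,h_j]$. By (2.1), $\|w\|_4\le K$.

Let $\tau=k^{1/4}$ and $\Sigma=\mathbb E[GG^\top\mathbf 1_{|G|\le\tau}]$. Let $\hat\Sigma$ be the corresponding empirical mean over the $k$ probes. In the Hilbert–Schmidt norm,

$$\mathbb E\|\Sigma-\hat\Sigma\|_{\rm HS}^2\le\tau^2\,\mathbb E|G|^2/k\le Kk^{-1/2}.$$

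So $\|\Sigma-\hat\Sigma\|_{\rm HS}\le Kk^{-1/4}$ with probability at least $7/8$. A unit vector $v\in U^\perp$ satisfies $\hat\Sigma v=0$. On this event, simultaneously for all such $v$ and all the weights $w$,

$$|\mathbb E[w\langle v,G\rangle]|\le\|w\|_2\,(v^\top\Sigma v)^{1/2}+\|w\|_4\,\big\||G|\big\|_2\,\mathbb P(|G|>\tau)^{1/4}\le Kk^{-1/8}.$$

Take a union bound over the two choices of $\phi$, and choose $k$ with $Kk^{-1/8}\le\eta$. □

### 4.2 Global search within the subspace, stochastic approximation across it

The search takes as inputs $\varepsilon,\delta\in(0,1/2]$ and a shift $\bar\lambda$ with $|\bar\lambda|\le3r$. An *ordinary sample* is a fresh pair $(x,\xi)$ with $x\sim\mathscr N(\bar\lambda,I_d)$. One evaluation of $f$ then determines the whole function

$$\ell(z):=L_{\bar\lambda}(x)L_\lambda(x)\big(f(x,\xi)-\langle\theta,x\rangle\big)^2 .$$

We have $\mathbb E\ell=M$ and $\mathbb E\nabla\ell=\nabla M$. Since $p>4$, Hölder's inequality and (2.1) give

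$$\mathbb E[\ell(z)^2]\le K,\qquad\mathbb E|\nabla\ell(z)|^2\le Kd\qquad(|z|\le3r). \tag{4.1}$$

Set

$$J=\lceil\log_2(2/\delta)\rceil,\quad N=\lceil d/\varepsilon\rceil,\quad\Lambda=J\big(1+4r\sqrt{k/\varepsilon}\big)^{4k},\quad B=\lceil8\log(2\Lambda/\delta)\rceil .$$

Perform Steps 1–3 in $J$ independent rounds, and then perform Step 4.

1. Let $U$ be the span of $k$ probes, and define $D$ as in Proposition 3.3.
2. In orthonormal coordinates on $U\times U$, form the cubic lattice of spacing $\sqrt{\varepsilon/k}$. Keep the points $u$ with $|u|\le2r$.
3. Draw $N$ ordinary samples $\ell_1,\dots,\ell_N$, shared by all $u$. For each $u$, start at $y_1=0$ and iterate
$$y_{t+1}=\Pi_D\Big[y_t-\frac{2}{\mu(t+1)}\nabla\ell_t(u+y_t)\Big].$$
Record the candidate $u+\bar y$, where $\bar y=\frac2{N(N+1)}\sum_{t=1}^Nty_t$.
4. Draw $B$ new blocks of $\lceil\varepsilon^{-2}\rceil$ ordinary samples. For each candidate $z$, compute a median of the $B$ block averages of $\ell(z)$. Return a candidate $\hat z$ with the least median.

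There are at most $\Lambda$ candidates, and all have norm at most $3r$.

**Theorem 4.2.** *Let $p>4$. There is $K_*=K_*(p,\kappa)\ge1$ such that, for every $d$ and every $f\in\mathscr C_d(p,\kappa)$,*

$$\mathbb P\big[V(\hat z)\le V^*+K_*\varepsilon\big]\ge1-\delta .$$

*For any $f$, the number of evaluations is at most*

$$K\Big(\frac d\varepsilon\log\frac1\delta+\frac1{\varepsilon^2}\log\frac1{\varepsilon\delta}\Big),$$

*and the number of other operations is at most $Kd\,\varepsilon^{-2k}\log(1/\delta)$ times this bound.*

*Proof.* Fix a global minimizer $z^*$. Consider one round, and condition on a subspace $U$ that is $\eta$-flat. The lattice has dimension at most $4k$, so some lattice point $u$ lies within $\sqrt\varepsilon$ of $z^*-Qz^*$. This point satisfies $|u|\le r+1\le2r$.

Put $y^*=Qz^*$, which lies in $D$ by Proposition 3.3(ii). Since $\nabla M(z^*)=0$ and the Hessian is bounded,

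$$M(u+y^*)\le M(z^*)+K\varepsilon. \tag{4.2}$$

We now follow [13]. Write $e_t=\mathbb E|y_t-y^*|^2$ and $\Delta_t=\mathbb EM(u+y_t)-M(u+y^*)$. The projection is nonexpansive. Expanding the square, and using Proposition 3.3(i) and (4.1), gives

$$\Delta_t\le\frac{\mu(t-1)}4e_t-\frac{\mu(t+1)}4e_{t+1}+\frac{Kd}{\mu(t+1)} .$$

After multiplication by $t$, the first two terms telescope, so $\sum_{t\le N}t\Delta_t\le KNd$. Convexity and (4.2) yield

$$\mathbb EM(u+\bar y)-M(z^*)\le Kd/N+K\varepsilon\le K\varepsilon .$$

By Markov's inequality and Proposition 4.1, the round produces a candidate with excess variance at most $K\varepsilon$ with probability at least $\frac34\cdot\frac23=\frac12$. All $J$ rounds fail with probability at most $\delta/2$.

Next condition on the candidates. By (4.1) and Chebyshev's inequality, each block average at $z$ is within $K\varepsilon$ of $M(z)$ with probability at least $3/4$. By Hoeffding's inequality, the median fails to be so with probability at most $e^{-B/8}\le\delta/(2\Lambda)$. A union bound proves the first assertion.

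There are $Jkd$ evaluations in probes and $JN+B\lceil\varepsilon^{-2}\rceil$ ordinary samples. Each probe evaluation, and each pair of an ordinary sample and a candidate, costs at most $Kd$ further operations. Since $\Lambda\le K\varepsilon^{-2k}\log(1/\delta)$, the cost bounds follow. □

## 5 Adaptive Monte Carlo variance reduction

Let $Y_i=Y(z_i)$ be computed from a fresh copy of $(X,\xi)$, where $z_i$ is determined by earlier draws. As in [11], put

$$EM_n:=\frac1n\sum_{i=1}^nY_i,\qquad EV_n^2:=\frac1n\sum_{i=1}^nY_i^2-EM_n^2 .$$

The variables $Y_i-C$ are martingale differences with conditional variances $V(z_i)$. Hence $EM_n$ is unbiased, and

$$n\operatorname{Var}(EM_n)=\frac1n\sum_{i=1}^n\mathbb EV(z_i)\ge V^*. \tag{5.1}$$

### 5.1 A scheme without prior information

For $j\ge1$, let $r_j=r(5,j)$, and let $f_j=\max\{-j,\min\{f,j\}\}$. The $j$-th search is applied to $f_j$, with the constants for $(p,\kappa)=(5,j)$ and the inputs

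$$\bar\lambda=0,\qquad\varepsilon_j=\frac1{2jK_*(5,j)},\qquad\delta_j=e^{-j-r_j^3}.$$

By Theorem 4.2, it uses at most $A_jd$ evaluations and $A_jd^2$ other operations, where the integer $A_j\ge1$ depends only on $j$.

*Scheme A.* At stage $j$, run the $j$-th search. Then use its output $\hat z_j$ for the next $n_jd$ summands, where $n_j:=j(A_1+\dots+A_{j+1})$. The summands use the original $f$, not $f_j$.

**Theorem 5.1.** *Let $p>2$, and run Scheme A.*

*(i) Suppose that $F\in L^p$ is not almost surely an affine function of $X$. Then, almost surely,*

$$V(z_n)\to V^*,\qquad\operatorname{dist}(z_n,\operatorname{argmin}V)\to0,\qquad EM_n\to C,\qquad EV_n^2\to V^* .$$

*Moreover, $\sqrt n(EM_n-C)\stackrel{\mathscr L}\to\mathscr N(0,V^*)$. If $V^*>0$, then*

$$\sqrt n\,\frac{EM_n-C}{EV_n}\stackrel{\mathscr L}\to\mathscr N(0,1). \tag{5.2}$$

*(ii) There is a function $\omega$, depending only on $(p,\kappa)$, with $\omega(t)\to0$ as $t\to\infty$, such that for all $n$, $d$ and $f\in\mathscr C_d(p,\kappa)$,*

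$$0\le n\operatorname{Var}(EM_n)-V^*\le\omega(n/d).$$

*The limit (5.2) remains valid when $d$ and $f\in\mathscr C_d(p,\kappa)$ vary with $n$, provided that $d/n\to0$ and $\liminf V^*>0$.*

*(iii) The searches made before the $n$-th summand use $o(n)$ evaluations and $o(nd)$ other operations as $n/d\to\infty$, uniformly in $f$ and $d$.*

*Proof.* If the $n$-th summand belongs to stage $j\ge2$, then $n\ge(j-1)(A_1+\dots+A_j)d$. The searches have therefore used at most $n/(j-1)$ evaluations and $nd/(j-1)$ other operations. Since $j$ depends only on $\lceil n/d\rceil$ and tends to infinity with it, (iii) follows.

Fix $f\in\mathscr C_d(p,\kappa)$, and let $q$ be as in (2.2). Let $F_j$ and $M_j$ be the integrand and second moment associated with $f_j$. We have

$$\|F-F_j\|_q^q\le\kappa^pj^{q-p}.$$

The quantity $\sqrt{V_{\rm cv}}$ is a distance in $L^2$. So there is $j_0=j_0(p,\kappa)$ such that

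$$f_j\in\mathscr C_d(p,2\kappa)\cap\mathscr C_d(5,j)\qquad(j\ge j_0).$$

For these $j$, Theorem 4.2 shows that the event

$$E_j:=\{M_j(\hat z_j)\le\min M_j+1/j\}$$

has probability at least $1-\delta_j$. By Lemma 3.1, the ball of radius $r'=r(p,2\kappa)$ contains the minimizers of $M$, and contains $\hat z_j$ on $E_j$. On this ball $M$ and $M_j$ are at most $K$, and

$$\big|\sqrt M-\sqrt{M_j}\big|\le\mathbb E[L_\lambda(X)(F-F_j)^2]^{1/2}\le K\|F-F_j\|_q .$$

Consequently,

$$V(\hat z_j)-V^*\le1/j+Kj^{1-p/q}\qquad\text{on }E_j. \tag{5.3}$$

We always have $|\hat z_j|\le3r_j$. By (2.2), the complement of $E_j$ therefore contributes at most

$$Ke^{9Kr_j^2}\delta_j\le Ke^{-j}$$

to the $q$-th absolute moment of a summand of stage $j$, and likewise to its second moment. The stages $j<j_0$ are controlled directly by (2.2). We conclude that

$$\sup_i\mathbb E|Y_i|^q\le K,\qquad\mathbb EV(\hat z_j)-V^*\le\omega_j, \tag{5.4}$$

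where $\omega_j$ is a bounded sequence that tends to zero and depends only on $(p,\kappa)$. For every $j$, (5.1) now gives

$$n\operatorname{Var}(EM_n)-V^*\le\sup_{i\ge j}\omega_i+K(n_1+\dots+n_{j-1})\,d/n .$$

Taking the infimum over $j$ proves the bound in (ii).

Since $\sum\delta_j<\infty$, almost surely all but finitely many $E_j$ occur. Then (5.3) and compactness give the first two limits in (i). For martingale differences $D_i$ bounded in $L^t$, where $1<t\le2$, we have

$$\frac1n\sum_{i\le n}D_i\to0\ \text{ a.s.},\qquad\mathbb E\Big|\sum_{i\le n}D_i\Big|^t\le2\sum_{i\le n}\mathbb E|D_i|^t; \tag{5.5}$$

see [7, Theorem 2.18] and [4]. Apply this to $Y_i-C$ with $t=2$, and to $Y_i^2-M(z_i)$ with $t=q/2$. This gives the other two almost sure limits.

It remains to prove asymptotic normality, and we allow $f$ and $d$ to vary as in (ii). Since $V\ge V^*$,

$$\mathbb E\Big|\frac1n\sum_{i\le n}V(z_i)-V^*\Big|\le\omega(n/d)\to0,\qquad n^{-q/2}\sum_{i\le n}\mathbb E|Y_i-C|^q\le Kn^{1-q/2}\to0 .$$

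If $\liminf V^*>0$, the conditional variances of the array $(Y_i-C)/\sqrt{nV^*}$ thus sum to a quantity tending to one in probability, and Lyapunov's condition holds. The martingale central limit theorem [7, Corollary 3.1, with constant limiting variance] gives

$$\sqrt{n/V^*}\,(EM_n-C)\stackrel{\mathscr L}\to\mathscr N(0,1).$$

The first of the two bounds above, together with the moment inequality in (5.5), gives $EV_n^2-V^*\to0$ in probability. This proves (5.2). Finally, for fixed $f$ with $V^*=0$, the bound in (ii) shows that $\sqrt n(EM_n-C)\to0$ in $L^2$. □

### 5.2 A scheme with known bounds

Now let $p>4$ and $\kappa$ be known.

*Scheme B.* Put $\hat z_0=0$. At stage $j\ge1$, run the search on $f$ with $\varepsilon=\delta=2^{-j}$ and $\bar\lambda=\hat\lambda_{j-1}$, and call its output $\hat z_j=(\hat\theta_j,\hat\lambda_j)$. Each ordinary sample of this stage also supplies one summand $Y(\hat z_{j-1})$, at no extra evaluation.

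**Theorem 5.2.** *Let $p>4$ and $f\in\mathscr C_d(p,\kappa)$. For all $n\ge2$, Scheme B satisfies*

$$n\operatorname{Var}(EM_n)\le V^*+K\Big(\frac{d\log^2n}{n}+\sqrt{\frac{\log n}{n}}\Big).$$

*It uses at most $n+Kd\log^2n$ evaluations and at most $Kd^2n^{k+2}$ other operations.*

*Proof.* Each ordinary sample is fresh, so (5.1) applies. Stage $j$ supplies a deterministic number $N_j$ of summands, with

$$j4^j\le N_j\le Kj(d2^j+4^j).$$

Theorem 4.2 and the bound $|\hat z_j|\le3r$ give $\mathbb EV(\hat z_j)-V^*\le K2^{-j}$, and this also holds for $j=0$.

Let the $n$-th summand belong to stage $j$. If $j\ge2$, then $n>N_{j-1}$, so in all cases $j4^j\le8n$ and $j\le K\log n$. Hence

$$\sum_{i\le n}\big(\mathbb EV(z_i)-V^*\big)\le K\sum_{l\le j}N_l2^{-l}\le K(dj^2+j2^j)\le K\big(d\log^2n+\sqrt{n\log n}\big).$$

The probes use at most $Kdj^2$ evaluations. The operation count follows from Theorem 4.2 and $4^j\le8n$. □

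## 6 Illustration and lower bounds

For $d=1$, minimizing the quadratic (3.1) in $\theta$ gives

$$\min_\theta M(\theta,\lambda)=e^{\lambda^2}\Big(a-b^2-(b')^2+\frac{(b-\lambda b')^2}{1+\lambda^2}\Big). \tag{6.1}$$

### 6.1 A trap for the two-time-scale algorithm

The recursion (4.2)–(4.3) of [11] has the form

$$z_{n+1}=\Pi_{H_n}[z_n-\Gamma_nG_{n+1}].$$

Here $H_n$ is compact, and $\Gamma_n$ is the diagonal matrix of step sizes. The vector $G_{n+1}$ is a conditionally unbiased estimate of $\nabla V(z_n)$, with second moment locally bounded in $z_n$. The following payoff meets all the assumptions of [11].

**Proposition 6.1.** *Let $d=1$ and $F=e^{\sigma X-\sigma^2/2}$, with $\sigma>0$ sufficiently small. Then $V^*=0$, but $V$ has a strict local minimum $z^\circ$ with $V(z^\circ)>0$.*

*Start the recursion at $z^\circ$, with all $H_n$ containing a fixed neighborhood of $z^\circ$. If $\sum_n\|\Gamma_n\|^2$ is sufficiently small, then with probability at least $1/2$ we have $V(z_n)\ge V(z^\circ)$ for all $n$, whichever time scale is faster.*

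*Proof.* Here $b=e^{-\sigma\lambda}$ and $a=e^{\sigma^2-2\sigma\lambda}$. Formula (6.1) gives

$$\min_\theta V(\theta,\lambda)=e^{(\lambda-\sigma)^2}\Big(1-e^{-\sigma^2}\frac{(\lambda-\sigma)^2}{1+\lambda^2}\Big)-1 .$$

At $\lambda=\sigma t$, this equals

$$\tfrac12\sigma^4(t^2-1)^2+O(\sigma^6),$$

and the expansion holds in $C^2$ on compact sets of $t$. So there is a strict local minimum near $\lambda=-\sigma$. Since $V$ is a strictly convex quadratic in $\theta$, this gives a strict local minimum $z^\circ$ of $V$.

The variance vanishes exactly when $F-\theta X=e^{\lambda X-\lambda^2/2}$ almost surely, that is, when $z=(0,\sigma)$. Hence $V^*=0<V(z^\circ)$.

Choose an open ball $O$ around $z^\circ$, contained in all $H_n$, such that $z^\circ$ is the only minimizer of $V$ on its closure. Choose a smooth nondecreasing $\chi:\mathbb R\to[0,1]$ with $\chi(V(z^\circ))=0$, equal to one from some level below $\min_{\partial O}V$ onward. Put $\psi=\chi\circ V$ on $O$ and $\psi=1$ elsewhere.

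The function $\psi$ has bounded Hessian. Projection does not change its value, because a point outside $H_n$ is sent to the boundary of $H_n$. On $O$ we have $\langle\nabla\psi,\Gamma_n\nabla V\rangle\ge0$. Thus, while $z_n\in O$,

$$\mathbb E[\psi(z_{n+1})\mid\text{past}]\le\psi(z_n)+c\|\Gamma_n\|^2$$

for a constant $c$. By stopping at the exit time, the probability of ever leaving $O$ is at most $c\sum_n\|\Gamma_n\|^2$. □

The same argument applies at $(0,\sigma)$. The recursion therefore has no almost sure limit that is independent of its starting point.

### 6.2 Optimality of the rates

**Theorem 6.2.** *There is an absolute constant $c>0$ with the following property. Let $p>2$, $\kappa\ge\kappa_0:=2+\|X_1^2\|_p$ and $d,n\ge1$. Consider any randomized procedure that evaluates $f$ at no more than $n$ adaptively chosen points and returns $\hat z$. Then some $f\in\mathscr C_d(p,\kappa)$, not depending on $\xi$, satisfies*

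$$\mathbb P\Big[V(\hat z)-V^*\ge c\min\Big\{1,\frac dn+\frac1{\sqrt n}\Big\}\Big]\ge\frac15 .$$

*Proof.* We first construct two finite families of integrands $f_\beta=g(x)+\zeta$. Here $\zeta\in\{-1,0,1\}$ has a conditional law $\pi_\beta(\cdot\mid x)$ that is continuous in $x$. In each family we find $\Delta\in(0,1]$ such that the sets

$$S_\beta:=\{z:V_\beta(z)-V^*_\beta<2\Delta\}$$

are disjoint. We then replace these noisy integrands by deterministic ones.

*First family, for $d\ge32$.* By the Varshamov–Gilbert bound [18, Lemma 2.9], there are at least $2^{d/8}$ unit vectors $\beta$ at mutual distance at least $1/\sqrt2$. Let $g=0$, and let $\zeta=\pm1$ have conditional mean $\alpha\sin\langle\beta,x\rangle$, where

$$\alpha^2=\min\{1,d/n\}/200 .$$

With $\alpha_0=\alpha e^{-1/2}$, we have $a=1$, $b=-\alpha_0\sin\langle\beta,\lambda\rangle$ and $b^2+|\nabla b|^2=\alpha_0^2$. Thus (3.1) gives

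$$m=1-\alpha_0^2+\big|\theta-\alpha_0\beta\cos\langle\beta,\lambda\rangle\big|^2+\nu^2 .$$

The minimum of $M$ is $1-\alpha_0^2$, attained at $(\alpha_0\beta,0)$. Using $e^{|\lambda|^2}\ge1+|\lambda|^2$, $1-\alpha_0^2\ge\alpha_0^2$ and $1-\cos t\le|t|$, we get

$$V_\beta(z)-V_\beta^*\ge\alpha_0^2|\lambda|^2+\big|\theta-\alpha_0\beta\cos\langle\beta,\lambda\rangle\big|^2\ge\tfrac12|\theta-\alpha_0\beta|^2 .$$

So $2\Delta=\alpha_0^2/16$ works.

*Second family, for all $d$.* Let $g=1+x_1^2$, $\beta\in\{-1,1\}$ and $\alpha^2=1/(12n)$. Let $\zeta$ take each of the values $1$ and $-1$ with conditional probability $(1-\beta\alpha\tanh x_1)/4$. If $M_0$ corresponds to $\alpha=0$, then

$$M_\beta(z)=M_0(z)+\beta\alpha e^{|\lambda|^2}\psi(\lambda_1),\qquad\psi(t):=\tfrac12\mathbb E\tanh(t+X_1).$$

The function $\psi$ is odd and strictly increasing, and $M_0$ is even.

Conditioning $Y(z)$ on $(X_1,\xi)$ shows that $M_0$ does not increase when all coordinates other than $\theta_1,\lambda_1$ are set to zero. For $d=1$, formula (6.1) gives

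$$\min_\theta M_0=e^{\lambda^2}\Big(\frac52+\frac{(2-\lambda^2)^2}{1+\lambda^2}\Big)=\frac{13}2-\frac32\lambda^2+O(\lambda^4).$$

Hence $M_0$ has global minimizers with $\lambda_1=\pm t_0$, for an absolute constant $t_0>0$. It follows that $\min M_\beta\le\min M_0-\alpha\psi(t_0)$, whereas $M_\beta\ge\min M_0$ on $\{\beta\lambda_1\ge0\}$. So $2\Delta=\alpha\psi(t_0)$ works.

In both families, $\|F\|_p\le\kappa_0$ and $V_{\rm cv}\ge3/4>1/\kappa_0$. At every $x$, the Kullback–Leibler divergence between any two of the laws $\pi_\beta(\cdot\mid x)$ is at most $6\alpha^2$, by the $\chi^2$ bound.

*Removing the noise.* We use random values on small cells, a classical device going back to Bakhvalov. Partition $\mathbb R^d$ into cubes of side $h$, and choose $\beta$ uniformly. On each cube, draw one value of $\zeta$ independently, from $\pi_\beta$ at its center. This defines a random function $\tilde f(x)=g(x)+\tilde\zeta(x)$.

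An evaluation of $\tilde f$ reveals at most one new value of $\zeta$. By the chain rule, the laws of the procedure's observations under any two $\beta$ have divergence at most $6n\alpha^2$. For the first family, Fano's inequality bounds the error probability of any guess of $\beta$ from below by

$$1-\frac{6n\alpha^2+\log2}{(d/8)\log2}\ge\frac14 .$$

For the second, Pinsker's inequality bounds the total variation distance by $1/2$, which again gives an error probability of at least $1/4$. See [18, Chapter 2] for both inequalities. Since the sets $S_\beta$ are disjoint,

$$\mathbb P[\hat z\notin S_\beta]\ge1/4. \tag{6.2}$$

Let $\gamma$ be the law of $X$. Given $\beta$, for $\phi\in L^1(\gamma)$ and $i\in\{1,2\}$, we have

$$\int\phi\,\tilde\zeta^{\,i}\,d\gamma\to\mathbb E[\phi(X)\zeta^i]\quad\text{in probability as }h\to0 .$$

Indeed, the means converge by dominated convergence, and the variance is at most $\|\phi\|_{L^1(\gamma)}\sup_{\text{cubes }I}\int_I|\phi|\,d\gamma\to0$. Hence $\tilde V_{\rm cv}$ converges in probability to its value for $f_\beta$, and $\tilde M\to M_\beta$ pointwise in probability. The $L^p$ norm of $\tilde f$ is at most $\kappa_0$, so the functions $\tilde M$ are uniformly Lipschitz on the ball of radius $r(p,\kappa_0)$. The convergence is therefore uniform on this ball.

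For small $h$, with probability at least $19/20$, we thus have $\tilde f\in\mathscr C_d(p,\kappa_0)$ and $|\tilde M-M_\beta|\le\Delta/2$ on the ball. On this event, Lemma 3.1 shows that $\tilde V(z)-\tilde V^*<\Delta$ implies $z\in S_\beta$. By (6.2), some realization of $\tilde f$ lies in $\mathscr C_d(p,\kappa_0)$ and gives excess variance at least $\Delta$ with probability at least $1/5$.

The two families give $\Delta$ of order $\min\{1,d/n\}$ and $n^{-1/2}$, respectively, and we use the larger. For $d<32$, the second suffices because $d/n\le32n^{-1/2}$. □

For fixed $\delta\le1/10$ and $\kappa\ge\kappa_0$, the number of evaluations in Theorem 4.2 is thus optimal as $\varepsilon\to0$, apart from the factor $\log(1/\varepsilon)$ in its second term.

The bound also applies to any adaptive average of the form in Section 5 that uses at most $n'$ evaluations in all. Take $\hat z=z_i$ with $i$ uniform on $\{1,\dots,n\}$. Then (5.1) gives

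$$\sup_{f\in\mathscr C_d(p,\kappa)}\big(n\operatorname{Var}(EM_n)-V^*\big)\ge\frac c5\min\Big\{1,\frac d{n'}+\frac1{\sqrt{n'}}\Big\}.$$

So, among such averages and for $\kappa\ge\kappa_0$, the condition $n/d\to\infty$ in Theorem 5.1(ii) is necessary, and Scheme B is minimax up to logarithmic factors when $d\log^2n\le n$.

## 7 Concluding remarks

The joint variance of linear control variates and a Gaussian mean shift can have spurious local minima. On the classes $\mathscr C_d(p,\kappa)$ with $p>4$, however, its global minimization reduces to a search in bounded dimension together with strongly convex problems. This gives adaptive schemes that attain the global minimum, with an optimal dependence on $d$.

Optimality here refers to the family $Y(\theta,\lambda)$, and not to all integration methods. The constants, including the exponent $k$, can be computed from the proofs but are very large, and we make no claim about performance at practical sample sizes. It remains open whether the rate of Theorem 5.2 can be attained with $O(d)$ operations per summand, and whether its logarithmic factors can be reduced.
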